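\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled,vlined,noend]{algorithm2e}
\title{Lower Bounds for Memoryless Energy-Free Line Search\\ in Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\pg}{\tilde{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tZ}{\mathrm{Z}}
\newcommand{\tE}{\mathrm{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\section{Newton method with a cheaper energy-free line search}

We ask how much can be removed from the line search that Zorin \cite{Z} analyzed for the discrete conformal solver of \cite{C}. At a point $u$ write
\[
g=\nabla f(u),\qquad H=\nabla^2f(u),\qquad d=-H^{-1}g,\qquad \lambda^2=-d^Tg,
\]
and let $\pg(t)=d^T\nabla f(u+td)$. The next iterate is $u^+=u+td$, where $t$ is found without evaluating $f$:

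\begin{algorithm}[h!]
\DontPrintSemicolon
\lIf{the full step passes the test}{\Return $1$}
$t\gets 1/2$\;
\lWhile{$\pg(t)>0$}{$t\gets t/2$}
\Return $t$\;
\caption{Energy-free line search with a given test\label{alg}}
\end{algorithm}

Two tests are of particular interest:
\[
\tZ_\alpha:\quad \tfrac12\bigl(\pg(\tfrac12)+\pg(1)\bigr)\le-\alpha\lambda^2,
\qquad\qquad
\tE_\eta:\quad \pg(1)\le\eta\lambda^2 .
\]
The test in \cite{Z} is $\tZ_\alpha$. It costs two gradient evaluations in every iteration, even next to the minimum, where the plain Newton method needs one. The preprint version of \cite{C} uses $\tE_0$, which can lose quadratic convergence, as a cubic example in \cite{Z} shows. The obvious repair is $\tE_\eta$ with $\eta>0$. This is the upper half of the stopping rule of Matthies and Strang \cite{MS}, and of the approximate Wolfe conditions of Hager and Zhang \cite{HZ}.

We show that the second evaluation cannot be saved in this way, or in any similar way. For deterministic line searches that keep no memory between iterations and evaluate only gradients at their trial points, we prove the following.
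\begin{enumerate}
\item In dimension $n\ge2$, no affine invariant line search is both globally convergent on smooth strongly convex functions and Q-quadratically convergent with one evaluation per iteration near the minimum.
\item A line search that uses only directional derivatives, and converges on these functions in every dimension, must certify each step by a nonpositive upper Riemann sum of $\pg$. The test $\tZ_\alpha$ gives global and quadratic convergence exactly for $0\le\alpha<\frac14$.
\item On functions with condition number $\kappa>16$, the largest safe tolerance in $\tE_\eta$ is $\kappa^{-1/2}$, up to an additive $3/\kappa$.
\item If the line search is also invariant under scaling of $f$, the first result holds already for discrete conformal energies on one triangulation with four vertices. On that triangulation every $\tE_\eta$ with $\eta>0$ can be trapped in an attracting cycle.
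\end{enumerate}

Earlier counterexamples concern other settings. Ascher and Osborne \cite{AO} found a cycle for an affine invariant damping rule on a nonlinear system. Jarre and Toint \cite{JT} made Newton's method fail with Wolfe or exact steps on strictly convex functions; those line searches do converge on the functions considered here. The idea of fixing the iterates first and adjusting the Hessians afterwards appears in \cite{JT}. Symmetric cycles, and the polygon function in the proof of Theorem~\ref{th:kappa}, come from the study of the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}. We know of no earlier lower bound on the number of evaluations in an energy-free line search.

Let $\cF_n$ be the set of $C^\infty$ functions on $\bbR^n$ whose Hessian is Lipschitz, with some constant $L$, and satisfies $mI\preceq\nabla^2f\preceq MI$ everywhere, for some $0<m\le M$. These functions meet the hypotheses of \cite[Theorem 1]{Z}. We write $\kappa=M/m$, $\|v\|_{H^{-1}}^2=v^TH^{-1}v$, and $u^*$ for the minimizer.

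A \emph{line search} is a deterministic procedure that receives $g$ and $H$, chooses trial steps $t>0$ one after another, receives $\nabla f(u+td)$ for each, and returns one of them after finitely many trials. The returned step counts as a trial because the next iteration needs that gradient. Nothing is remembered from earlier iterations. The line search is
\begin{itemize}
\item \emph{invariant} if its choices depend only on the products $v^TH^{-1}w$ among $g$ and the gradients received; these products determine the data up to a linear change of coordinates;
\item \emph{directional} if its choices depend only on $\lambda^2$ and the values of $\pg$ at the trials; it is then invariant, and defined in every dimension;
\item \emph{scale-free} if its choices do not change when $f$ is multiplied by a positive constant.
\end{itemize}
Algorithm~\ref{alg} with either test is directional and scale-free. A line search \emph{converges on $f$} if the iterates tend to $u^*$ from every starting point.

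We will use the standard estimates
\begin{equation}\label{eq:basic}
\lambda^2/\kappa\le\pg'(t)\le\kappa\lambda^2,\qquad
\pg(t)\le-(1-t)\lambda^2+\tfrac12t^2Lm^{-3/2}\lambda^3 .
\end{equation}
The first gives $\pg(t)\le-(1-\kappa t)\lambda^2$. So a halving loop started at any $t\ge\frac12$ returns a step $t\ge1/(2\kappa)$ with $\pg(t)\le0$, and every such step lowers $f$ by at least $3\lambda^2/(8\kappa)$. Since $\lambda^2\ge2(f(u)-f(u^*))/\kappa$, a decrease of a fixed multiple of $\lambda^2$ at each step implies convergence.

\begin{lem}\label{lem}
(a) Suppose $f\in\cF_n$ is quadratic near $u_0$, $mI\preceq H_0\preceq MI$, and $0<\delta<m$. One can change $f$ in an arbitrarily small ball around $u_0$, keeping its value and gradient at $u_0$, so that it is quadratic near $u_0$ with Hessian $H_0$ and lies in $\cF_n$ with bounds $m-\delta$, $M+\delta$.

(b) Suppose finitely many distinct points $u_i$, values $f_i$ and vectors $g_i$ satisfy $f_i+g_i^T(u_j-u_i)<f_j$ for all $i\ne j$. For any positive definite matrices $H_i$, some $f\in\cF_n$ has value $f_i$, gradient $g_i$ and Hessian $H_i$ at each $u_i$.
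\end{lem}
\begin{proof}
(a) Put $D=\nabla^2f(u_0)$ and $y=u-u_0$. Add $\frac12\chi(\log\|y\|)\,y^T(H_0-D)y$ to $f$. Here $\chi:\bbR\to[0,1]$ is smooth, equals $1$ near $-\infty$, vanishes beyond a point as far to the left as we wish, and has $|\chi'|,|\chi''|\le\varepsilon$. In the small ball the new Hessian is $(1-\chi)D+\chi H_0+O(\varepsilon)$.

(b) Let $q_i(u)=f_i+g_i^T(u-u_i)+\frac\mu2\|u-u_i\|^2$. For small $\mu>0$ the function $\max_jq_j$ equals $q_i$ near $u_i$. It is the sum of $\frac\mu2\|u\|^2$ and a convex, Lipschitz, piecewise affine function. Convolve the latter with a smooth even probability density of small support. The resulting sum lies in $\cF_n$ and is unchanged near each $u_i$. Enlarge $[m,M]$ to contain the eigenvalues of the $H_i$, and apply (a).
\end{proof}

\begin{thm}\label{th:two}
Let $n\ge2$. Suppose a memoryless invariant line search has the following property: for every $f\in\cF_n$, at all $u\ne u^*$ in some neighborhood of $u^*$ it makes only one trial, and $\|u^+-u^*\|=O(\|u-u^*\|^2)$. Then it has a cycle of period three on some function in $\cF_n$.

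If the line search is scale-free, the same holds with $o(\|u-u^*\|)$ in place of $O(\|u-u^*\|^2)$.
\end{thm}
\begin{proof}
We work in the plane. For $n>2$, add half the sum of squares of the other coordinates to each function. There are three steps.
\begin{enumerate}
\item The first trial must be very close to the full step.
\item Hence the search accepts, after one trial, a step that overshoots the minimum along the line.
\item The same data can be presented on each side of a triangle.
\end{enumerate}

\paragraph{The first trial.}
Before its first trial the search knows only $\lambda^2$, so that trial is a function $\tau(\lambda)$. For $f=\frac12\|u\|^2$ and small $u$ we have $\lambda=\|u\|$ and $u^+=(1-\tau)u$. Thus there is a constant $C$ with
\[
|1-\tau(\lambda)|\le C\lambda\qquad\text{for all small }\lambda .
\]
In the scale-free case $\tau$ is constant and superlinear convergence forces $\tau=1$, so this inequality holds there too.

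\paragraph{An accepted overshoot.}
Fix $c>C$. Take $f\in\cF_2$ equal to $\frac12(x^2+y^2)-\frac c3x^3+x^2y$ near the origin; it is obtained by multiplying the cubic terms by a cutoff of small support. At $u=(s,0)$, with $s\downarrow0$, we have $g=(s,0)+O(s^2)$, $d=(-s,0)+O(s^2)$ and $\lambda=s+O(s^2)$. The gradient at the trial point is
\[
g^+=(1-\tau)g+\tau^2(-cd_1^2+2d_1d_2,\;d_1^2)=(1-\tau)g+s^2(-c,1)+O(s^3).
\]
Therefore
\[
d^Tg^+\ge(c-C)s^3+O(s^4),\qquad \det(g,g^+)=s^3+O(s^4).
\]
Fix $s$ so small that both are positive and the search makes only one trial. The Gram matrix of $g,g^+$ with respect to $H^{-1}$ is then positive definite, of the form
\[
\Gamma=\begin{pmatrix}a&-b\\-b&a'\end{pmatrix},\qquad a=\lambda^2,\quad b=d^Tg^+>0 .
\]
By invariance, whenever the search meets this Gram matrix at its first trial, it returns $\tau=\tau(\sqrt a)$.

\paragraph{The cycle.}
Let $R$ be the rotation by $2\pi/3$. Put $u_j=R^j(1,0)$ and $d=(u_1-u_0)/\tau$. The vectors $d$ and $R^Td$ are independent, so there is $g_0$ with $d^Tg_0=-a$ and $d^TRg_0=b$. Put $g_j=R^jg_0$.

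Since $g_0,g_1$ form a basis, there is a positive definite $H_0$ for which their Gram matrix with respect to $H_0^{-1}$ is $\Gamma$. The vectors $d$ and $-H_0^{-1}g_0$ have the same products with $g_0$ and $g_1$, so they are equal. Put $H_j=R^jH_0R^{-j}$, and assign the value $0$ to each $u_j$.

Up to rotation, the inequalities in Lemma~\ref{lem}(b) are $g_0^T(u_1-u_0)=-\tau a<0$ and $g_1^T(u_0-u_1)=-\tau b<0$. On the resulting function, the search at $u_j$ tries the point $u_{j+1}$, meets $\Gamma$, and accepts.
\end{proof}

We next show that the form of Zorin's test is forced. Given one run of a line search, let $t_1<\dots<t_p$ be the trials that do not exceed the returned step $t_p$, let $t_0=0$, and define the upper Riemann sum
\[
U=\sum_{i=1}^p(t_i-t_{i-1})\,\pg(t_i).
\]
The search may also have made trials beyond $t_p$.

\begin{thm}\label{th:riemann}
If a memoryless directional line search converges on every $f\in\cF_n$ for every $n$, then each of its runs on these functions has $U\le0$.

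In particular, if Algorithm~\ref{alg} converges on all these functions with a test computed from $\lambda^2,\pg(\frac12),\pg(1)$, then every step accepted by that test is accepted by $\tZ_0$. With $\tZ_\alpha$, it converges on all of them, at an eventually quadratic rate, if and only if $0\le\alpha<\frac14$.
\end{thm}
\begin{proof}
Suppose some run has $U>0$. We build a cycle through the vertices of a simplex.

\paragraph{Balancing the energy.}
Rescale each run by $r=t/t_p$, so that it returns $r=1$. Its \emph{nodes} are $r=0$ and the rescaled trials. A \emph{profile} of the run is a strictly convex $C^1$ function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi'(r)=t_p\,\pg(rt_p)$ at all nodes. The derivative $\phi'$ can be any continuous strictly increasing function through finitely many given points. So the possible values of $\phi(1)$ fill the open interval between the lower Riemann sum and $U$.

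Our run therefore has a profile with $\phi(1)$ positive and rational. Since the search converges on $\frac12\|u\|^2$, some run lowers the function value, and that run has a profile with $\phi(1)$ negative and rational. Form a list $\phi_0,\dots,\phi_{n-1}$ of copies of these two profiles with $\sum_j\phi_j(1)=0$. By repeating the list we can make $n$ as large as we like. Indices are taken modulo $n$. Set
\[
\psi_j(r)=\phi_j(r)-r\phi_j(1),\qquad a_j=-\psi_j'(0)>0,\qquad b_j=\psi_j'(1)>0 .
\]

\paragraph{Supporting planes.}
Let $e_0,\dots,e_{n-1}$ be the standard basis of $\bbR^n$. On \emph{ray $j$}, consisting of the points $(1-r)e_j+re_{j+1}$ with $r\ge0$, prescribe the values $\psi_j(r)$. For $n\ge3$ the rays meet only at the points $e_j$, where the prescribed values are all zero.

The linear function $u\mapsto-w^Tu$ equals $-(1-r)w_j-rw_{j+1}$ on ray $j$. It is strictly below $\psi_j$ on the whole ray in each of two cases:
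\begin{itemize}
\item[(I)] $w_j>b_j$ and $w_{j+1}=w_j-b_j$. Then it is less than $b_j(r-1)\le\psi_j(r)$.
\item[(II)] $w_j>0$ and $w_{j+1}\ge w_j+a_j$. Then it is less than $-a_jr\le\psi_j(r)$.
\end{itemize}
For each node we find such a function that is tangent to the prescribed values there and strictly below them elsewhere. After a cyclic relabeling, the node is at $r_0>0$ on ray $0$.

If $r_0\ne1$, choose $w_0,w_1$ to give the tangent line of $\psi_0$ at $r_0$. Both are positive, by strict convexity and $\psi_0(0)=\psi_0(1)=0$. For $2\le j\le n-1$ put
\begin{equation}\label{eq:w}
w_j=w_0+b_j+b_{j+1}+\dots+b_{n-1}.
\end{equation}
Case (I) applies to rays $2,\dots,n-1$. Case (II) applies to ray $1$ when $n$ is large.

If $r_0=1$, take $w_0=b_0$, $w_1=0$ and $w_2=a_1$. This gives the tangent lines of both $\psi_0$ and $\psi_1$ at $e_1$. Use \eqref{eq:w} for $j\ge3$. Case (I) applies to rays $3,\dots,n-1$, and case (II) applies to ray $2$ when $n$ is large. There are only two profiles, each with finitely many nodes, so one $n$ works for all nodes.

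\paragraph{The cycle.}
The values $\psi_j(r)$ and the gradients $-w$ at the nodes satisfy the inequalities of Lemma~\ref{lem}(b). They still do after we add a linear function $\ell$ with $\ell(e_{j+1})-\ell(e_j)=\phi_j(1)$, which exists because these increments sum to zero. The slopes along ray $j$ are now those of $\phi_j$.

At $e_j$, let $g$ be the assigned gradient and let $d=(e_{j+1}-e_j)/t_p$, with $t_p$ taken from the $j$th run. Assign the Hessian
\[
H=\frac{gg^T}{-g^Td}+I-\frac{dd^T}{\|d\|^2},
\]
which is positive definite and satisfies $Hd=-g$. On the function given by the lemma, the search at $e_j$ receives exactly the data of the $j$th run and moves to $e_{j+1}$. This contradicts convergence.

\paragraph{The range of $\alpha$.}
For a full step accepted after the trials $\frac12$ and $1$, the sum $U$ is the left side of $\tZ_\alpha$. This proves the claim about $\tZ_0$. It also rules out $\alpha<0$, because the data $\lambda=1$, $\pg(\frac12)=0$, $\pg(1)=-\alpha$ occur for a function in $\cF_1$.

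For $\alpha\ge0$, an accepted full step changes $f$ by at most $U-\lambda^2/(4\kappa)$, by \eqref{eq:basic}, so the method converges. Also by \eqref{eq:basic},
\[
\tfrac12\bigl(\pg(\tfrac12)+\pg(1)\bigr)\le-\tfrac14\lambda^2+\tfrac5{16}Lm^{-3/2}\lambda^3 .
\]
For $\alpha<\frac14$ the full step is therefore eventually always taken. (The corresponding estimate in \cite{Z} omits a factor $\frac12$, and so appears to allow all $\alpha<\frac12$.)

Finally, let $f$ be a function of one variable with $f'''(u^*)<0$, and start slightly to the right of $u^*$. Then $d<0$ and $\pg$ is strictly convex on $[0,1]$, so
\begin{equation}\label{eq:linear}
\pg(t)>-(1-t)\lambda^2\qquad(0<t\le1).
\end{equation}
Both $\tE_0$ and $\tZ_\alpha$ with $\alpha\ge\frac14$ reject the full step. The half step lands at $u^*+(\frac12+o(1))(u-u^*)$, still to the right of $u^*$, and is accepted. This repeats forever, so convergence is linear with ratio $\frac12$.
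\end{proof}

One evaluation does suffice if the condition number is known in advance. The next theorem says how small the tolerance must then be.

\begin{thm}\label{th:kappa}
Consider Algorithm~\ref{alg} with the test $\tE_\eta$.

(a) If $0\le\eta<\kappa^{-1/2}$, it converges on every $f\in\cF_n$ with $M/m\le\kappa$.

(b) Suppose $\kappa>16$ and $\eta\ge\kappa^{-1/2}+3/\kappa$, or $\kappa=5$ and $\eta=\frac12$. Then for some $f\in\cF_2$ with $M/m\le\kappa$, an open set of starting points leads to a cycle of full steps. On this cycle $f$ is constant and $0<\pg(1)<\eta\lambda^2$.
\end{thm}
\begin{proof}
(a) Only accepted full steps with $\pg(1)>0$ need attention. Split $\int_0^1\pg$ at the zero of $\pg$, and use $m\|d\|^2\le\pg'\le M\|d\|^2$:
\[
f(u+d)-f(u)\le-\frac{\lambda^4}{2M\|d\|^2}+\frac{\eta^2\lambda^4}{2m\|d\|^2}\le-\frac{1-\kappa\eta^2}{2\kappa}\,\lambda^2 .
\]

(b) Identify the plane with $\mathbb C$. Let $k>1$, let $K\ge3$ be an integer, and put $\beta=\pi/K$ and $\omega=e^{2i\beta}$. Let $P$ be the convex hull of the powers of $\omega$, and $\pi_P$ the projection onto $P$. As in \cite{GTD}, take
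\[
f(u)=\tfrac{k^2}2|u|^2-\tfrac{k^2-1}2\operatorname{dist}(u,P)^2,\qquad \nabla f(u)=u+(k^2-1)\pi_P(u).
\]
Both $f-\frac12|u|^2$ and $\frac{k^2}2|u|^2-f$ are convex. For $|\zeta|<\beta$, all points near $u_0=1+ke^{i\zeta}$ project to the vertex $1$. So $f$ is quadratic near $u_0$, and its gradient at $u_0$ is $g_0=k(k+e^{i\zeta})$.

The cycle will be $u_j=\omega^ju_0$, with first step $d=(\omega-1)u_0$. Write $a=-d^Tg_0$ and $b=d^T(\omega g_0)$ for the real inner products. In the limit $\zeta=\beta$, with $Q=1+k^2+2k\cos\beta$, direct calculation gives
\[
\begin{aligned}
a&=4k^2\sin^2\!\beta\,(1+k\cos\beta), & |g_0|^2&=k^2Q,\\
b&=4k\sin^2\!\beta\,(k+\cos\beta), & |d|^2&=4Q\sin^2\!\beta .
\end{aligned}
\]
We need a symmetric $H_0$ with $H_0d=-g_0$ and eigenvalues in $[1,k^2]$. If $|g_0+\frac{k^2+1}2d|<\frac{k^2-1}2|d|$, we can take $\frac{k^2+1}2I$ plus a multiple of a reflection. Squaring turns this inequality into $|g_0|^2+k^2|d|^2<(k^2+1)a$. So the two conditions to be met are
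\begin{equation}\label{eq:poly}
4k(k^2-1)\sin^2\!\beta\cos\beta>Q,\qquad
\frac ba=\frac{k+\cos\beta}{k(1+k\cos\beta)}<\eta .
\end{equation}

For $\kappa=5$ and $\eta=\frac12$, take $K=5$ and $k=2.2$. The first condition reads $9.445\ldots>9.399\ldots$, and $b/a=0.492\ldots$.

For $\kappa>16$, take $k\in(4,\sqrt\kappa)$ so close to $\sqrt\kappa$ that $1/k+2.5/k^2<\eta$, and put $K=\lceil2\sqrt k\rceil$. Then $5\le K\le3\sqrt k$, so $\cos\beta>0.8$ and $\sin\beta>2.5/K$. The left side of the first condition exceeds $2(k^2-1)>(k+1)^2>Q$. For the second,
\[
\frac ba<\frac1{k\cos\beta}\le\frac{1+\beta^2}k<\frac1k+\frac{2.5}{k^2}<\eta .
\]

The strict inequalities persist for $\zeta$ slightly less than $\beta$; fix such a $\zeta$. Convolve $f$ with a smooth radial probability density of small support. This gives a function in $\cF_2$ with bounds $1,k^2$, changed only by a constant near the $u_j$. Use Lemma~\ref{lem}(a) to install the rotated copies of $H_0$ at the $u_j$, with $\delta$ so small that $(k^2+\delta)/(1-\delta)\le\kappa$. Near $u_j$ the function is now a quadratic whose minimizer is $u_{j+1}$. From every point close enough to $u_j$, the full step lands exactly at $u_{j+1}$ and passes the test.
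\end{proof}

We turn to the energy $\cE$ of \cite[Theorem 2]{Z}, with the scale factor fixed at one vertex. We use the following description of it \cite{GLSW,S,C}. Scale the edge lengths to $\ell_{ij}e^{(u_i+u_j)/2}$, and pass to a Delaunay triangulation by Ptolemy flips. Then $\partial\cE/\partial u_i=\hat\Theta_i-\Theta_i$, where $\hat\Theta_i$ is the target angle and $\Theta_i$ is the angle sum in that triangulation. As usual in this theory, triangulations may have loops and multiple edges.

\begin{thm}\label{th:conformal}
There is a triangulation of the closed orientable surface of genus three, with four vertices and sixteen triangles, that carries a family of metrics and positive target angles, indexed by large $B$, whose energies $\cE_B$ have the following properties.

(a) For every $\eta>0$ and all sufficiently large $B$, the undamped Newton iteration has an attracting cycle of period three on which $\|\nabla\cE_B(u+d)\|_{H^{-1}}<\eta\lambda$. In particular, Algorithm~\ref{alg} with $\tE_\eta$ fails to converge from an open set of starting points.

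(b) With $\tE_0$, or with $\tZ_\alpha$ for $\alpha\ge\frac14$, Algorithm~\ref{alg} converges only linearly, with ratio $\frac12$, from an open set of starting points.

(c) Suppose that for one $\cE_B$ a memoryless, invariant, scale-free line search makes only one trial at all $u\ne u^*$ near $u^*$, with $\|u^+-u^*\|=o(\|u-u^*\|)$. Then for all sufficiently large $B'$ it fails to converge on $\cE_{B'}$ from an open set of starting points.
\end{thm}
\begin{proof}
We make the energy a sum of three copies of one function of one variable. We then find a three-cycle for that function, and put the three coordinates at its three phases.

\paragraph{The surface.}
The quotient of the unit square grid by the translations $(i,j)$ with $i+j$ even is a torus. It has two vertices $p,q$, four edges, and two quadrilaterals with corners $p,q,p,q$. Draw the $pp$ diagonal in each quadrilateral. Cut along one $pq$ edge, and glue into the slit two sides of a new triangle with apex $q$. The result is a one-holed torus with five triangles, bounded by a loop at $p$. Attach three copies of it to the three sides of one more triangle. The closed surface has vertices $p,q_1,q_2,q_3$ and sixteen triangles.

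Let $A>2B$, to be chosen below. In copy $i$, give all $pq_i$ edges length $e^{-x_i}$. Give the two diagonals lengths $\sqrt2e^{-c}$, with $c=-B$ and $c=B$. Give the sides of the central triangle length $\sqrt2e^{-A}$. The input metric is $x_i=-B$. Varying $x$ is the conformal scaling $u_p=0$, $u_{q_i}=-2(x_i+B)$, so $x\in\bbR^3$ is an affine coordinate system for the problem.

Define
\[
\gamma(x)=2\arcsin(e^x/\sqrt2)\quad(x\le0),\qquad \gamma(x)=\pi-\gamma(-x)\quad(x\ge0).
\]
For $x_i\le c$, the quadrilateral with parameter $c$ is a rhombus with angle $\gamma(x_i-c)\le\pi/2$ at $q_i$. For $x_i>c$, flip its diagonal. Ptolemy's formula gives the new length $\sqrt2e^{c-2x_i}$. We again get a rhombus, now with angle $\gamma(c-x_i)$ at $p$, and hence with angle $\gamma(x_i-c)$ at $q_i$.

As long as all $x_i\le A$, the inserted triangles have apex angles $\gamma(x_i-A)\le\pi/2$. No triangle is obtuse, so this triangulation is Delaunay, and
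\[
\Theta_{q_i}=2\gamma(x_i+B)+2\gamma(x_i-B)+\gamma(x_i-A).
\]
Put $\epsilon=e^{-B/2}$. Prescribe the angles $4\pi-\epsilon$ at each $q_i$ and $4\pi+3\epsilon$ at $p$. They sum to $16\pi$, as required. On the region $\max_ix_i\le A$ we obtain $\partial\cE_B/\partial x_i=2G(x_i)$, where
\[
G(x)=\epsilon-2\gamma(-B-x)-2\gamma(B-x)+\gamma(x-A).
\]
Inside this region the Newton map acts on each coordinate by $N(x)=x-G(x)/G'(x)$.

\paragraph{A cycle in one variable.}
The function $\gamma$ is $C^1$ and is smooth away from $0$, and $\gamma'$ is positive and even. Differentiation gives
\begin{equation}\label{eq:gamma}
e^x\le\gamma\le\gamma'\le2e^x\quad(x\le0),\qquad \gamma'\le\gamma''\le2\gamma'\quad(x<0).
\end{equation}
In particular $G'>0$, and $N$ is continuous in $(x,A)$ when $G$ is defined by the formula above on all of $\bbR$.

Put $X=(2\pi-\epsilon)/(4\gamma'(B))$, which is of order $e^B$, and consider $A\ge X$. All estimates below are for $B\to\infty$, uniformly in such $A$. Let $\xi_0=0$, $\xi_1=N(\xi_0)$ and $\xi_2=N(\xi_1)$. Since $\gamma(B)+\gamma(-B)=\pi$,
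\[
\xi_1=\frac{2\pi-\epsilon-\gamma(-A)}{4\gamma'(B)+\gamma'(-A)},\qquad\text{so}\quad 0<X-\xi_1=o(1).
\]
For $A=X$, the derivative $G'(\xi_1)$ is bounded below by a positive constant, so $\xi_2=X-O(1)>2B$. As $A\to\infty$ with $B$ fixed, the limit of $G(\xi_1)$ is at least $\epsilon/2$ and that of $G'(\xi_1)$ is at most $8e^{B-X}$. So the limit of $\xi_2$ is negative. Hence there is an interval of values of $A$ on which $\xi_2$ stays in $[B,2B]$, and at whose ends it equals $B$ and $2B$.

Now $G(B)=-\pi+o(1)$, so $N(B)>0$. Also $G(2B)\ge\epsilon/2$ and $G'(2B)\le9e^{-B}$, so $N(2B)\le2B-e^{B/2}/18<0$. By the intermediate value theorem we can fix $A$ so that
\[
B<\xi_2<2B,\qquad N(\xi_2)=0 .
\]
Thus $\xi_0,\xi_1,\xi_2$ is a cycle of $N$, and it lies in $x<A$.

\paragraph{The cycle passes the test and attracts.}
Write $G_i=G(\xi_i)$ and $d_i=\xi_{i+1}-\xi_i$, with indices modulo $3$, so that $G'(\xi_i)=|G_i|/|d_i|$. The lengths $|d_0|,|d_1|$ are of order $e^B$, the length $|d_2|$ is of order $B$, and $G_0\to-2\pi$. On $[B,A]$, \eqref{eq:gamma} gives $|G-\epsilon|\le G'$. For $i=1,2$ this says $|G_i-\epsilon|\le|G_i|/|d_i|$, so $G_i=(1+o(1))\epsilon$.

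The Newton map permutes the coordinates of $x=(\xi_0,\xi_1,\xi_2)$ cyclically. At each of the three points of this orbit, the ratio $\rho=\|\nabla\cE_B(u+d)\|_{H^{-1}}/\lambda$ is positive and satisfies
\[
\rho^2=\frac{\sum_iG_{i+1}^2|d_i|/|G_i|}{\sum_i|G_i||d_i|}
=O\!\left(\frac{\epsilon^2e^B+\epsilon e^B+B/\epsilon}{e^B}\right)=O(Be^{-B/2}).
\]
Next, $|N'(\xi_i)|=|d_i|\,|G''(\xi_i)|/G'(\xi_i)$. For $i=1,2$ this is at most $2|d_i|$, by \eqref{eq:gamma}. At $\xi_0=0$ the two rhombus terms in $G''$ cancel, leaving $G''(0)=\gamma''(-A)\le4e^{-X}$. The product of the three derivatives is therefore $O(Be^{3B-X})$, which tends to zero. So the cycle attracts in $\bbR^3$.

By the Cauchy--Schwarz inequality, $|\pg(1)|\le\rho\lambda^2$. The strict inequality $\rho<\eta$ persists near the cycle, which proves (a).

\paragraph{Near the minimum.}
The zero $z$ of $G$ lies in $(B,2B)$, and the minimizer is $(z,z,z)$. By \eqref{eq:gamma},
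\[
G''(z)\le-2e^{-B}+4e^{2B-X}<0 .
\]
If all three coordinates are slightly larger than $z$, the argument around \eqref{eq:linear} applies to each of them. Adding the three inequalities proves (b).

For (c), the first trial of a scale-free invariant search is a constant, and superlinear convergence forces it to be $1$. The decision to accept it depends only on $\rho$ and $\sigma=\pg(1)/\lambda^2$, where $|\sigma|\le\rho$. Consider the points
\[
(z+s\cos\theta,\;z+s\sin\theta,\;z),\qquad 0<s\le s_1,\quad 0\le\theta\le\pi,
\]
with $s_1$ so small that the search makes only one trial at all of them, and that $G$ is strictly concave on an interval containing their coordinates and Newton images.

Concavity gives $G(N(x))<0$ for each coordinate $x\ne z$. Hence $\rho>0$ at these points. Also $\sigma/\rho=1$ for $\theta=0$, and $\sigma/\rho=-1$ for $\theta=\pi$. Moreover $\rho\to0$ uniformly as $s\to0$. Let $\rho_1>0$ be the minimum of $\rho$ on $s=s_1$. Apply the Poincar\'e--Miranda theorem to $(\rho,\sigma/\rho)$ on rectangles $[s_0,s_1]\times[0,\pi]$ with small $s_0$. It shows that every pair with $0<\rho<\rho_1$ and $|\sigma|\le\rho$ occurs at one of these points.

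The search therefore accepts the full step whenever $0<\rho<\rho_1$, on any function. For large $B'$ this holds throughout a neighborhood of the attracting cycle of $\cE_{B'}$.
\end{proof}

The edge lengths in this example differ by very large factors. Theorem~\ref{th:conformal} is a worst-case statement and says nothing about well-shaped meshes.

\paragraph{Can the hypotheses of Theorem~\ref{th:two} be dropped?}
Memorylessness, the quadratic rate, invariance and $n\ge2$ are all needed. By \eqref{eq:basic}, the step $t=1-\delta$ has $\pg(t)\le0$ once $\delta\ge\frac12Lm^{-3/2}\lambda$, and it lands within $\delta\|d\|$ of the Newton point.

If one number $C>0$ may be remembered, start the halving loop at $1-\min(\frac12,C\lambda)$, and double $C$ whenever this first trial is rejected. The method converges on $\cF_n$. Since $\lambda\to0$, only finitely many doublings occur, and after them it converges quadratically with one trial.

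Without memory, start the loop at $1-\min(\frac12,\lambda\log(2+1/\lambda))$. Near $u^*$ this makes one trial and reduces an error $\varepsilon$ to $O(\varepsilon^2\log(1/\varepsilon))$. So for searches that are not scale-free, the loss in Theorem~\ref{th:two} can be as small as a logarithmic factor.

Without invariance, halve $t$ from $1$ until $\|\nabla f(u+td)\|\le(1-t/2)\|g\|$. This classical rule succeeds whenever $t\le\min(1,m^2/(L\|g\|))$, so it converges on $\cF_n$ and takes a single full step near $u^*$. For $n=1$ it is invariant.

\paragraph{Would the Hessian at the trial point help?}
Theorem~\ref{th:two} does not cover searches that evaluate $g^+=\nabla f(u+d)$ together with $H^+=\nabla^2f(u+d)$, and we do not have a general lower bound for them. The natural shortcut of this kind does fail. Fix any $\eta\in(0,1)$, and accept the full step at once if
\begin{equation}\label{eq:short}
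\|g^+\|_{H^{-1}}\le\eta\lambda,\qquad(1-\eta)H\preceq H^+\preceq(1+\eta)H .
\end{equation}
Otherwise run Algorithm~\ref{alg} with $\tZ_\alpha$, $0\le\alpha<\frac14$. This method has a cycle of period six on a function in $\cF_2$.

To see this, take an equilateral triangle $e_0e_1e_2$ and $0<r<\eta/2$. Put $v_j=(e_{j+1}-re_j)/(1-r)$. Assign the value $0$ to each $e_j$ and the value $r^2/(1-r)-r^4$ to each $v_j$. Prescribe tangent planes at $e_1$ and $v_0$ as in the table below, and at the other four points by rotation.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc|ccc}
\text{value at}&e_0&e_1&e_2&v_0&v_1&v_2\\\hline
\text{plane at }e_1&r^3-r&0&-1&\frac{r^2-r^4}{1-r}&<0&\frac{r^3}{1-r}\\
\text{plane at }v_0&-r-r^4&-r^4&-1-r^4&\frac{r^2}{1-r}-r^4&<0&-r^4
\end{array}
\]
The first three columns define the planes. The table verifies the inequalities of Lemma~\ref{lem}(b).

Let $g,g^+$ be the gradients at $e_0,v_0$, and put $d=v_0-e_0$ and $\lambda^2=-d^Tg=1/(1-r)$. Then $d^Tg^+=r\lambda^2$. So $\hat g=-g^+/r$ differs from $g$ by a multiple of a unit vector $\nu\perp d$. Assign to $e_0$ and $v_0$ the Hessians
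\[
H=gg^T/\lambda^2+\Lambda\nu\nu^T,\qquad H^+=\hat g\hat g^T/\lambda^2+\Lambda\nu\nu^T,
\]
and rotate them to the other points. The Newton step at $e_0$ is $d$. The Newton step at $v_0$ is $-rd$, which ends at $e_1$.

Since $\|\nu\|_{H^{-1}}^2=1/\Lambda$, letting $\Lambda\to\infty$ gives $\|g^+\|_{H^{-1}}\to r\lambda$ and $H^{-1/2}H^+H^{-1/2}\to I$. For large $\Lambda$ the first step therefore passes \eqref{eq:short}. Along the second step, $\pg(\frac12)<\pg(1)=(1-r^2)\pg(0)$, so it passes $\tZ_\alpha$. The iterates repeat $e_0,v_0,e_1,v_1,e_2,v_2$ forever.

\end{document}
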